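\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lbig}{\mathbb{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tb}{\bar{\tau}}

\title{\textbf{The Exact Delay Margin of Continuous-time Proportional-Integral Distributed Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper we determine how much communication delay the proportional-integral distributed optimization method of Droge, Kawashima and Egerstedt can tolerate. Their convergence theorem concerns instantaneous links and smooth convex costs with a strictly convex sum. We give each link its own constant delay, and we allow the costs to be nonsmooth, to encode constraints, and to have many minimizers. The agents converge to a common minimizer, for all such costs and all delays up to a given bound, if and only if the bound is less than an explicit function of the gains and the largest Laplacian eigenvalue. The exact margin is also found for every modulus of strong convexity, a result which includes dual decomposition. The proof constructs a first-order multiplier showing that no convex cost is worse than a single quadratic one. Convergence rates are established up to the margin. For convex costs, arbitrarily time-varying delays are shown to be tolerated up to at least $2/\pi$ times the margin.

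\medskip
\noindent\textbf{\textit{Keywords}}\\ Distributed optimization, Multi-agent control, Time delay, Absolute stability
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many tasks in estimation, learning, and multi-robot coordination require a network of agents to minimize a sum of privately known costs, e.g. \cite{Nedic2009,Survey}. Proportional-integral (PI) feedback on the disagreement between neighbors, introduced for this purpose by Wang and Elia \cite{Wang2010}, solves the problem exactly with constant gains. Droge, Kawashima and Egerstedt \cite{Droge} obtained a PI method in which neighbors exchange only their state vectors. Their main result \cite[Theorems 3 and 4]{Droge} is that, for all positive gains on a connected graph, the method converges to the minimizer when the costs are convex and twice continuously differentiable and their sum is strictly convex.

The delay-free theory has since been extended in several directions. For this method and its close relatives there are results for nonsmooth and constrained problems \cite{Gharesifard,Zeng}, exponential rates with and without strong convexity \cite{Kia,Liang,Chakrabarti}, and results for nonconvex local costs under conditions on the gains \cite{LiAntsaklis}.

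Work on PI optimization over delayed links can be divided into two categories. In the first, the algorithm is redesigned. Hatanaka, Chopra, Ishizaki and Li \cite{Hatanaka} insert a scattering transformation in each link, see also \cite{LiYamashita}. This accommodates arbitrary constant delays, but it is a different algorithm, and its messages have twice the dimension of the state. In the second category, the PI structure is kept and sufficient conditions on the delay are derived, such as the linear matrix inequalities of Yang, Liu and Wang \cite{YangLiuWang}. The exact thresholds of which we are aware concern linear networks, in particular first-order consensus \cite{Olfati,Bliman} and second-order consensus \cite{Yu}, with nonuniform delays in the latter treated in \cite{Lin}.

In this paper, we find the exact threshold for the nonlinear method of \cite{Droge}. Let $k_G$, $k_P$, and $k_I$ be the gradient, proportional, and integral gains, and let $\lambda$ be the largest eigenvalue of the graph Laplacian. Let $m\ge0$ be a modulus of strong convexity of the local costs, so that $m=0$ means plain convexity. Put $\sigma=k_Gm$, let $\omega_c$ be the unique positive root of
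\begin{equation}
\omega^2(\omega^2+\sigma^2)=\lambda^2(k_P^2\omega^2+k_I^2),
\label{eq:omega}
\end{equation}
and define
\begin{equation}
\tau^*(m)=\frac{\phi}{\omega_c},\qquad \phi=\arctan\frac{k_P\omega_c}{k_I}+\arctan\frac{\sigma}{\omega_c}.
\label{eq:margin}
\end{equation}
Our main result, Theorem \ref{th:main}, is that \emph{the method converges for all costs of modulus $m$ and all constant link delays in $[0,\tb]$ if and only if $\tb<\tau^*(m)$}. No differentiability, Lipschitz constant, or uniqueness of the minimizer is needed. The theorem of \cite{Droge} is contained in the case $\tb=m=0$, $k_P>0$.

The number $\tau^*(m)$ comes from a classical linear computation, and $\tau^*(0)$ is the critical delay of second-order consensus \cite{Yu}. The contribution here is that no choice of convex costs and unequal delays can lower it. To prove this we view the method as a linear system in feedback with a subdifferential, as is done for optimization algorithms in \cite{Lessard,Dhingra,LiAntsaklis}, and use the multipliers of Popov \cite{Popov} and of Zames and Falb \cite{ZamesFalb,Safonov}. In general such multipliers give only sufficient conditions, although numerical evidence that they reach the linear bound for some scalar plants with delay is reported in \cite{Zhang}. We construct a multiplier which provably reaches the linear bound for every choice of the gains and of $m$, and which serves all smaller delays at once.

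The paper is organized as follows. Section \ref{sec:prelim} introduces the model and a criterion for convergence. Section \ref{sec:linear} treats quadratic costs and constructs the multiplier. The main theorem and the convergence rates are proved in Section \ref{sec:main}. Time-varying delays, for which our bound is sharp only up to a factor of $\pi/2$, are the subject of Section \ref{sec:varying}. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
This section states the optimization problem, the network model, and the delayed dynamics. It ends by reducing convergence to a single estimate, which is verified in Sections \ref{sec:main} and \ref{sec:varying}. Throughout, $|\cdot|$ is the Euclidean norm and $\ii$ is the imaginary unit.

\subsection{Problem formulation}
A group of $N\ge2$ agents is to minimize $F(x)=\sum_{i=1}^Nf_i(x)$ over $x\in\R^n$, where $f_i$ is known to agent $i$ alone. A number $m\ge0$ is fixed.

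\begin{assumption}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $f_i-\frac m2|\cdot|^2$ is convex.
\label{as:convex}
\end{assumption}
\begin{assumption}
There is a point $x^*$ with $0\in\partial f_1(x^*)+\dots+\partial f_N(x^*)$.
\label{as:exist}
\end{assumption}

For finite-valued costs, Assumption \ref{as:exist} just says that $F$ has a minimizer \cite[Theorem 23.8]{Rockafellar}. Infinite values allow each agent to impose a private closed convex constraint. We write $f^*=\min F$.

\subsection{Networked multi-agent systems}
We use the notation of \cite{Droge}. The agents are the nodes of an undirected graph with $M$ edges, incidence matrix $D=[d_{ik}]$, and Laplacian $L=DD^T$.

\begin{assumption}
The graph is connected.
\label{as:graph}
\end{assumption}

Agent $i$ holds a vector $x_i\in\R^n$. These are stacked coordinate by coordinate into $z\in\R^{Nn}$, and we set $f(z)=\sum_if_i(x_i)$, $\D=I_n\otimes D$, and $\Lbig=\D\D^T$. Thus $\D^Tz=0$ means that all agents agree, and $|\D^Tz|^2\le\lambda|z|^2$. For a vector in $\R^{Mn}$, a subscript $k$ selects the $n$ entries which belong to edge $k$.

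The gains satisfy $k_G>0$, $k_I'>0$, and $k_P\ge0$, and $k_I=(k_I')^2$. We call $(z^*,\mu^*)$ a \emph{saddle point} if
\begin{equation}
\D^Tz^*=0,\qquad -k_I'\D\mu^*\in k_G\,\partial f(z^*).
\label{eq:saddle}
\end{equation}
The range of $\D$ consists of the vectors whose $N$ agent components sum to zero. Hence Assumption \ref{as:exist} gives a saddle point, and at every saddle point all agents hold the same minimizer of $F$.

\subsection{Delayed PI dynamics}
Edge $k$ has a delay $\tau_k\in[0,\tb]$. For an edge signal $u$, define $u^\tau$ by $u_k^\tau(t)=u_k(t-\tau_k)$. The dynamics are
\begin{equation}
\dot z\in-k_G\,\partial f(z)-\D\,(k_P\D^Tz+k_I'\mu)^\tau,\qquad \dot\mu=k_I'\D^Tz.
\label{eq:PI}
\end{equation}
The inclusion is to hold for almost every $t>0$, and the equation for $\mu$ on $[-\tb,\infty)$. The initial data are a vector $\mu(0)$ and a continuous function $z$ on $[-\tb,0]$ with $f(z(0))<\infty$. For zero delays and smooth costs, (\ref{eq:PI}) is the PI method of \cite{Droge}, and $k_P=0$ gives dual decomposition.

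The delays are constant in Sections \ref{sec:linear} and \ref{sec:main}. In the rest of this subsection and in Sections \ref{ssec:criterion} and \ref{sec:varying}, they may be arbitrary measurable functions of time with values in $[0,\tb]$.

We need the following facts from \cite[Chapter III, in particular Theorem 3.6]{Brezis}. Let $U$ be proper, lower semicontinuous, and convex, let $U(v_0)<\infty$, and let $h\in L^2(0,T)$. Then there is a unique $v\in H^1(0,T)$ with $v(0)=v_0$ and $h-\dot v\in\partial U(v)$ almost everywhere. The function $U(v(\cdot))$ is absolutely continuous, with derivative $(h-\dot v)^T\dot v$. Changing $h$ to $\tilde h$ changes $v(t)$ by at most $\int_0^t|h-\tilde h|$.

The delayed term of (\ref{eq:PI}) at a time $t\le T$ is a Lipschitz function of $z|_{[0,t]}$ in the supremum norm. Solving the inclusion with that term treated as a given input is therefore a contraction in the norm $\max_{[0,T]}e^{-ct}|z(t)|$ for large $c$. It follows that (\ref{eq:PI}) has a unique global solution, and that $f(z(t))<\infty$ for all $t\ge0$.

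\subsection{Distributed implementation}
Let edge $k$ join agents $i$ and $j$ and have constant delay $\tau_{ij}=\tau_k$. With $\mu_i^j(t)=d_{ik}\mu_k(t-\tau_k)=-\mu_j^i(t)$, and with $\N_i$ the set of neighbors of agent $i$, (\ref{eq:PI}) becomes
\begin{align*}
\dot x_i(t)&\in-k_G\,\partial f_i(x_i(t))-k_P\sum_{j\in\N_i}(x_i-x_j)(t-\tau_{ij})-k_I'\sum_{j\in\N_i}\mu_i^j(t),\\
\dot\mu_i^j(t)&=k_I'\,(x_i-x_j)(t-\tau_{ij}).
\end{align*}
Only state vectors are transmitted, and each received value is compared with the receiver's own value bearing the same time stamp. This is the delay model of \cite{Olfati}. If transmission times fluctuate or differ between the two directions but never exceed $\tau_{ij}$, the model is realized by holding each message until it is $\tau_{ij}$ old.

\begin{remark}
The time stamps matter. If $x_i(t)-x_j(t-\tau_{ij})$ is integrated instead, then $\mu_i^j+\mu_j^i-k_I'\int_{t-\tau_{ij}}^t(x_i+x_j)$ is conserved. For smooth costs and zero initial data, a consensus limit $x$ then satisfies $k_G\nabla F(x)+2k_I(\sum_k\tau_k)x=0$, so it is in general not optimal.
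\end{remark}

\subsection{A criterion for convergence}
\label{ssec:criterion}
Given a solution and a saddle point, put $v=z-z^*$, $\nu=\mu-\mu^*$, $y=\D^Tv=\D^Tz$, and
\[
G(v)=k_G\bigl(f(z^*+v)-f^*\bigr)+k_I'\mu^{*T}\D^Tv,\qquad R(t)=|\nu(t)|+\max_{t-\tb\le s\le t}|v(s)|.
\]
By (\ref{eq:saddle}), $0\in\partial G(0)$. Consequently $G$ and $g=G-\frac\sigma2|\cdot|^2$ are both convex, nonnegative, and zero at the origin, and $\partial G(v)=\sigma v+\partial g(v)$. The dynamics read
\begin{equation}
h-\dot v\in\partial G(v),\qquad h=-\D\,(k_Py+k_I'\nu)^\tau,\qquad \dot\nu=k_I'y.
\label{eq:error}
\end{equation}
For $0\le s\le t$, the chain rule above gives
\begin{equation}
\int_s^t|\dot v|^2+G(v(t))=G(v(s))+\int_s^th^T\dot v,
\label{eq:chain}
\end{equation}
and therefore
\begin{equation}
\int_s^t|\dot v|^2+2G(v(t))\le2G(v(s))+\int_s^t|h|^2.
\label{eq:smooth}
\end{equation}

\begin{lemma}
\label{lem:criterion}
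Given Assumptions \ref{as:convex}--\ref{as:graph} and a solution of (\ref{eq:PI}), suppose that for each saddle point there is a constant $C$ such that
\begin{equation}
\sup_{t\ge t_0}R(t)^2+\int_{t_0}^\infty\bigl(|y|^2+G(v)\bigr)\,dt\le C\,R(t_0)^2\qquad\text{for all }t_0\ge0.
\label{eq:key}
\end{equation}
Then $(z(t),\mu(t))$ converges to a saddle point.
\end{lemma}
\begin{proof}
Fix a saddle point. By (\ref{eq:key}), $v$, $\nu$, and $h$ are bounded, and every interval of length one contains an $s$ with $G(v(s))\le CR(0)^2$. By (\ref{eq:smooth}), $\int_t^{t+1}|\dot v|^2$ is bounded in $t$. Thus $y$ is uniformly continuous and square integrable, so $y(t)\to0$.

Choose $t_l\to\infty$ with $G(v(t_l))\to0$ and $(v(t_l),\nu(t_l))\to(v_\infty,\nu_\infty)$. Let $T=\tb+1$ and $I_l=[t_l,t_l+T]$. Since $y\to0$, we have $h=-k_I'\D\nu(t_l)+e_l$ on $I_l$, where $\sup_{I_l}|e_l|\to0$. Equation (\ref{eq:chain}) yields
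\[
\int_{I_l}|\dot v|^2\le G(v(t_l))-k_I'\nu(t_l)^T\bigl(y(t_l+T)-y(t_l)\bigr)+\int_{I_l}e_l^T\dot v\longrightarrow0.
\]
Hence $\sup_{I_l}(|v-v_\infty|+|\nu-\nu_\infty|)\to0$, and $\D^Tv_\infty=0$.

Pick $s_l\in I_l$ at which (\ref{eq:error}) holds and $\dot v(s_l)\to0$. As $\partial G$ has closed graph, $-k_I'\D\nu_\infty\in\partial G(v_\infty)$. Therefore $(z^*+v_\infty,\mu^*+\nu_\infty)$ is a saddle point. Relative to this saddle point $R(t_l+T)\to0$, and (\ref{eq:key}) gives $R(t)\to0$.
\end{proof}

\section{Quadratic costs}
\label{sec:linear}
This section considers the costs $f_i(x)=\frac m2|x|^2$ with the same delay $\tau$ on every edge. Along an eigenvector of $\Lbig$ for the eigenvalue $\lambda$, the dynamics are described by
\[
Z(s,\tau)=s+\sigma+\lambda\Bigl(k_P+\frac{k_I}{s}\Bigr)e^{-s\tau}.
\]
We first show that convergence fails from $\tau^*(m)$ onward. We then show that below $\tau^*(m)$ the function $Z$ has a positivity property, which is what carries over to general costs.

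\subsection{Loss of convergence}
The following is an instance of the root-crossing argument of Cooke and van den Driessche \cite{Cooke}.

\begin{theorem}
\label{th:diverge}
Let $f_i(x)=\frac m2|x|^2$ and $\tau_k=\tau$ for all $i$ and $k$. If $\tau=\tau^*(m)$, then (\ref{eq:PI}) has a solution with $z$ periodic and nonconstant. If $\tau>\tau^*(m)$, it has a solution with $z$ unbounded.
\end{theorem}
\begin{proof}
Let $\chi(s,\tau)=s(s+\sigma)+\lambda(k_Ps+k_I)e^{-s\tau}$, and let $z_\lambda\ne0$ satisfy $\Lbig z_\lambda=\lambda z_\lambda$. A root $s$ of $\chi$ is nonzero, and it gives the solution
\[
z(t)=\re(e^{st})\,z_\lambda,\qquad \mu(t)=k_I'\re(e^{st}/s)\,\D^Tz_\lambda .
\]
By (\ref{eq:omega}) and (\ref{eq:margin}), $\chi(\ii\omega_c,\tau^*(m))=0$, which proves the first claim.

Roots with $\re s\ge0$ satisfy $|s||s+\sigma|\le\lambda|k_Ps+k_I|$, so they lie in a disk independent of $\tau\ge0$. The only possible roots on the imaginary axis are $\pm\ii\omega_c$. At such a root $\partial_\tau\chi=s^2(s+\sigma)\ne0$ and
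\begin{align*}
\re\Bigl(-\frac{\partial_s\chi}{\partial_\tau\chi}\Bigr)&=\re\Bigl[\frac1s\Bigl(\frac{k_P}{k_Ps+k_I}-\frac1s-\frac1{s+\sigma}-\tau\Bigr)\Bigr]\\
&=\frac1{\omega_c^2}+\frac1{\omega_c^2+\sigma^2}-\frac{k_P^2}{k_P^2\omega_c^2+k_I^2}>0.
\end{align*}
Thus every imaginary root is simple and moves to the right as $\tau$ increases. By Rouch\'e's theorem, the number of roots with $\re s>0$ is nondecreasing in $\tau$, and it is positive just after $\tau^*(m)$.
\end{proof}

\subsection{A multiplier that reaches the margin}

\begin{lemma}
\label{lem:multiplier}
Let $0\le\tb<\tau^*(m)$. There are $a,b,\epsilon>0$ such that $\Gamma(s)=\frac{s+a}{s+b}$ satisfies
\begin{equation}
\re\bigl[\Gamma(\ii\omega)(\ii\omega+\sigma)\bigr]\ge\epsilon\sigma,\qquad \re\bigl[\Gamma(\ii\omega)Z(\ii\omega,\tau)\bigr]\ge\epsilon(\sigma+\lambda)
\label{eq:multiplier}
\end{equation}
for all real $\omega\ne0$ and all $\tau\in[0,\tb]$.
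\end{lemma}
\begin{proof}
By conjugation it suffices to consider $\omega>0$. Rescaling time divides $k_G$, $k_P$, and $k_I'$ by a common factor and multiplies the delays by it, so we may assume that $\omega_c=1$. Then $\tau^*(m)=\phi\in(0,\pi)$. Put $p=\lambda k_P\ge0$ and $q=\lambda k_I>0$. The identity $Z(\ii,\phi)=0$ says that
\[
p=\sin\phi-\sigma\cos\phi,\qquad q=\cos\phi+\sigma\sin\phi .
\]
The proof has four steps.

\emph{Step 1: the choice of phase.} Differentiation gives $\frac{d}{d\omega}Z(\ii\omega,\phi)\big|_{\omega=1}=-A+\ii B$, where
\begin{align*}
A&=\phi-q\sin\phi=\phi-\sin\phi\cos\phi-\sigma\sin^2\phi,\\
B&=1+q\cos\phi+\sigma\phi=1+\cos^2\phi+\sigma(\phi+\sin\phi\cos\phi).
\end{align*}
We have $\phi+c\sin\phi\cos\phi>0$ for $0\le c\le3$, since $\cos\phi<0$ forces $\phi>3/2$. In particular $B\ge1$. Set $\theta=A/B$ and $\kappa=-\theta$. Then
\begin{equation}
\theta\sigma<2,\qquad \theta>0\ \text{ if }\sigma=0,\qquad \kappa<\sigma\ \text{ and }\ \kappa p<q\ \text{ if }\theta<0.
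\label{eq:facts}
\end{equation}
The first claim follows from $\sigma A\le\sigma(\phi-\sin\phi\cos\phi)\le2\sigma(\phi+\sin\phi\cos\phi)<2B$. The next two follow from $A>-\sigma\sin^2\phi$ and $B\ge1$. The last follows from $\kappa B<q\sin\phi$ and $p\sin\phi=\sin^2\phi-\sigma\sin\phi\cos\phi\le B$.

Define
\[
\Pi(\omega)=\begin{cases}1-\ii\theta\omega,&\theta\ge0,\\ 1+\ii\kappa/\omega,&\theta<0,\end{cases}\qquad
\Psi(\omega,x)=\re\Bigl[\Pi(\omega)\Bigl(\sigma+\ii\omega+\bigl(p-\tfrac{\ii q}{\omega}\bigr)e^{-\ii x}\Bigr)\Bigr],
\]
so that $\Psi(\omega,\omega\tau)=\re[\Pi(\omega)Z(\ii\omega,\tau)]$. Explicitly,
\begin{equation}
\Psi(\omega,x)=\begin{cases}
\sigma+\theta\omega^2+(p-\theta q)\cos x-\bigl(\frac q\omega+\theta p\omega\bigr)\sin x,&\theta\ge0,\\[2pt]
\sigma-\kappa+\bigl(p+\frac{\kappa q}{\omega^2}\bigr)\cos x-\frac{q-\kappa p}{\omega}\sin x,&\theta<0.
\end{cases}
\label{eq:Psi}
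\end{equation}
Let $\Phi(x)=\Psi(x/\phi,x)$, which corresponds to the critical delay. Since $Z(\ii,\phi)=0$ and $\re[\Pi(1)(-A+\ii B)]=-A+\theta B=0$, we have $\Phi(\phi)=\Phi'(\phi)=0$.

\emph{Step 2: $\Phi\ge0$ on $(0,\pi)$.} Let $S(x)=\sin x-x\cos x$ and $\rho(x)=x^2\sin x/S(x)$. Both are positive on $(0,\pi)$. The formulas
\[
\frac1{\rho(x)}=\frac{1-x\cot x}{x^2}=\sum_{l\ge1}\frac2{l^2\pi^2-x^2},\qquad \frac{S(x)}{x^3}=\int_0^1t^2\,\frac{\sin tx}{tx}\,dt
\]
show that $\rho$ is strictly decreasing and $x^3/S$ is increasing there. We claim that $x^2\Phi'/S$ is strictly increasing on $(0,\pi)$. As it vanishes at $\phi$, this implies $\Phi\ge\Phi(\phi)=0$.

If $\theta\ge0$, differentiating (\ref{eq:Psi}) along $\omega=x/\phi$ gives
\[
\frac{x^2\Phi'(x)}{S(x)}=q\phi+\frac{2\theta}{\phi^2}\,\frac{x^3}{S(x)}+\frac{\theta p}{\phi}\,x^2-\Bigl(p-\theta q+\frac{2\theta p}{\phi}\Bigr)\rho(x).
\]
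The first three terms have a positive, nondecreasing sum. Because the whole expression vanishes at $\phi$, the constant in parentheses is positive, and the claim follows.

If $\theta<0$, then with $Y(x)=x\sin x+2\cos x$,
\[
\frac{x^2\Phi'(x)}{S(x)}=(q-\kappa p)\phi-p\rho(x)-\kappa q\phi^2\,\frac{Y(x)}{xS(x)} .
\]
It suffices to show that $Y/(xS)$ has negative derivative. Since $Y'=-S$ and $S'=x\sin x$, this amounts to
\[
xS^2+Y(S+x^2\sin x)>0,
\]
which is clear where $Y\ge0$. As $Y$ is decreasing and $Y(2\pi/3)>0$, at any other point we have $x>2$, $c:=-\cos x>0$, and $S\ge cx$. There $-Y=2c-x\sin x\le2c$ and $-Yx\sin x\le c^2$, so
\[
-Y(S+x^2\sin x)\le2cS+xc^2\le3cS<x^2cS\le xS^2 .
\]

\emph{Step 3: all frequencies and all smaller delays.} Write (\ref{eq:Psi}) as
\[
\Psi(\omega,x)=\alpha(\omega)+r(\omega)\cos\bigl(x+\beta(\omega)\bigr),\qquad r(\omega)=|\Pi(\omega)|\sqrt{p^2+q^2/\omega^2},
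\]
where $\alpha=\sigma+\theta\omega^2$ or $\alpha=\sigma-\kappa$ in the two cases. By (\ref{eq:facts}), $\alpha>0$ and the coefficient of $\sin x$ in (\ref{eq:Psi}) is negative. So $\beta$ can be taken continuous with values in $(0,\pi)$. As $\omega\to0$, it tends to $\pi/2$ if $\theta\ge0$ and to $0$ if $\theta<0$.

The ratio $|\Pi|/\alpha$ is nonincreasing. This is evident for $\theta<0$. For $\theta\ge0$, the derivative of $(1+\theta^2u)/(\sigma+\theta u)^2$ in $u=\omega^2$ has the sign of $\theta(\theta\sigma-2-\theta^2u)\le0$. It follows that $r/\alpha$ is strictly decreasing.

Now let $0\le\tau<\phi$. If $\omega\phi+\beta(\omega)\le\pi$, then $\Psi(\omega,\cdot)$ is strictly decreasing on $[0,\omega\phi]$, and Step 2 gives $\Psi(\omega,\omega\tau)>\Phi(\omega\phi)\ge0$. Otherwise there is an $\omega_1\in(0,\omega)$ with $\omega_1\phi+\beta(\omega_1)=\pi$. Then $\alpha(\omega_1)-r(\omega_1)=\Phi(\omega_1\phi)\ge0$, and hence $r(\omega)<\alpha(\omega)$. In either case $\Psi(\omega,\omega\tau)>0$.

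\emph{Step 4: a uniform bound.} The function $\Psi(\omega,\omega\tau)/|\Pi(\omega)|^2$ is continuous and positive on $(0,\infty)\times[0,\tb]$. We check that it stays away from zero at both ends.

The second case of Step 3 applies at $\omega=\pi/\phi$, so $r/\alpha$ is bounded by a constant less than one on $[\pi/\phi,\infty)$. Also, $\alpha/|\Pi|^2$ has a positive limit at infinity. This handles large $\omega$. As $\omega\to0$, the function converges uniformly in $\tau$. The limit is $\Phi(0^+)+q(\phi-\tau)\ge q(\phi-\tb)$ if $\theta\ge0$, and it is $q/\kappa$ if $\theta<0$. By compactness, the function is bounded below by some $\delta>0$.

Since $\Pi/|\Pi|^2=1/\overline{\Pi}$, we have shown that
\[
\re\bigl[\Gamma_0(\ii\omega)Z(\ii\omega,\tau)\bigr]\ge\delta,\qquad \re\bigl[\Gamma_0(\ii\omega)(\ii\omega+\sigma)\bigr]=\frac{\alpha}{|\Pi|^2}>0,
\]
where $\Gamma_0(s)=1/(1+\theta s)$ if $\theta\ge0$ and $\Gamma_0(s)=s/(s+\kappa)$ if $\theta<0$. Finally, $|\re Z(\ii\omega,\tau)|\le\sigma+p+q\tb$. Replacing $\Gamma_0$ by $\Gamma_0+\delta'$ with a small $\delta'>0$ therefore gives the lower bounds $\delta/2$ and $\delta'\sigma$. The function $\Gamma_0+\delta'$ is a positive multiple of $(s+a)/(s+b)$ for some $a,b>0$, and (\ref{eq:multiplier}) follows for small $\epsilon$.
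\end{proof}

\section{PI distributed optimization with constant delays}
\label{sec:main}
We now return to general costs and unequal delays. This section first proves that the margin of Section \ref{sec:linear} is the margin of the whole class, and then establishes convergence rates. It ends with the consequences for the choice of gains and an example.

\subsection{The exact delay margin}
The costs enter through the following finite-horizon form of the Zames--Falb inequality \cite{ZamesFalb,Safonov}.

\begin{lemma}
\label{lem:ZF}
Let $U$ be lower semicontinuous and convex with $U\ge U(0)=0$. Let $x,\zeta\in L^2(0,T)$ satisfy $\zeta\in\partial U(x)$ almost everywhere, and extend $x$ by zero to negative times. If $H\ge0$ has integral $\gamma$ over $[0,\infty)$, then
\[
\int_0^T\zeta^T(x-H*x)\ge(1-\gamma)\int_0^T\zeta^Tx .
\]
\end{lemma}
\begin{proof}
The function $U(x)$ is integrable because $0\le U(x)\le\zeta^Tx$. For each $s\ge0$,
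\[
\int_0^T\zeta(t)^T\bigl(x(t)-x(t-s)\bigr)dt\ge\int_0^T\bigl(U(x(t))-U(x(t-s))\bigr)dt\ge0 .
\]
Multiply by $H(s)$ and integrate in $s$.
\end{proof}

\begin{theorem}
\label{th:main}
Fix a connected graph, gains $k_G,k_I'>0$ and $k_P\ge0$, and numbers $m,\tb\ge0$. The following are equivalent.
\begin{enumerate}
\item[(1)] $\tb<\tau^*(m)$.
\item[(2)] For all costs satisfying Assumptions \ref{as:convex} and \ref{as:exist} and all constant delays $\tau_1,\dots,\tau_M\in[0,\tb]$, every solution of (\ref{eq:PI}) converges to a saddle point. In particular, all agents converge to the same global minimizer of $F$.
\item[(3)] Every solution of (\ref{eq:PI}) converges when $f_i(x)=\frac m2|x|^2$ and $\tau_k=\tb$ for all $i$ and $k$.
\end{enumerate}
When these hold, (\ref{eq:key}) is valid with a constant depending only on the graph, the gains, $m$, and $\tb$. Thus every saddle point is stable, uniformly in the costs and the delays.
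\end{theorem}
\begin{proof}
Clearly (2) implies (3), and (3) implies (1) by Theorem \ref{th:diverge}. Assume (1). By Lemma \ref{lem:criterion} it suffices to prove (\ref{eq:key}), and by time invariance we may take $t_0=0$. Let $a,b,\epsilon$ be given by Lemma \ref{lem:multiplier}. The letter $C$ denotes constants with the stated dependence.

\emph{Step 1: removing the history.} Regard all signals as defined on $[0,\infty)$ and extended by zero, and define the causal operator $\mathcal Q$ by
\[
(\mathcal Qy)_k(t)=k_Py_k(t-\tau_k)-k_I\int_{t-\tau_k}^ty_k .
\]
For the original signals, $\nu_k(t-\tau_k)=\nu_k(t)-k_I'\int_{t-\tau_k}^ty_k$. Hence (\ref{eq:error}) can be written for $t>0$ as
\begin{equation}
\dot v+\sigma v+k_I'\D\nu+\D\mathcal Q\D^Tv+\xi=r_0,\qquad\dot\nu=k_I'\D^Tv,\qquad\xi\in\partial g(v).
\label{eq:lure}
\end{equation}
Here $r_0$ collects the contribution of the history. It vanishes after time $\tb$ and is bounded by $CR(0)$. The equation shows that $\xi$ is locally square integrable.

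\emph{Step 2: inserting the multiplier.} Let $J$ denote convolution with $e^{-bt}$ on $[0,\infty)$. The operator $\Gamma=I+(a-b)J$ has transfer function $\Gamma(s)$ and commutes with $\D\mathcal Q\D^T$. Define
\[
W=(a-b)(I-bJ)+\sigma\Gamma-\frac{a-b}{b}\,k_I\Lbig J+\Gamma\D\mathcal Q\D^T .
\]
We construct signals $w,\psi,\eta,r_1$ with
\begin{equation}
\dot w+\frac ab\,k_I'\D\psi+Ww+\eta=r_1,\qquad\dot\psi=k_I'\D^Tw,
\label{eq:filtered}
\end{equation}
such that $|w(0)|+|\psi(0)|+\|r_1\|_{L^1}\le CR(0)$ and, for every $T$,
\begin{equation}
\int_0^Tw^T\eta\ge c_0\int_0^Tv^T\xi\ge c_0\int_0^Tg(v),\qquad c_0=\frac{\min(a,b)}{\max(a,b)} .
\label{eq:iqc}
\end{equation}
The second inequality in (\ref{eq:iqc}) is just the subgradient inequality.

If $a\le b$, take $w=v$, $\psi=\nu$, and $\eta=\Gamma\xi$. Integration by parts gives
\[
\Gamma\dot v=\dot v+(a-b)\bigl(v-bJv-e^{-bt}v(0)\bigr),\qquad\Gamma\nu=\frac ab\,\nu-\frac{a-b}{b}\bigl(J\dot\nu+e^{-bt}\nu(0)\bigr).
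\]
Applying $\Gamma$ to the first equation in (\ref{eq:lure}) therefore gives (\ref{eq:filtered}) with
\[
r_1=\Gamma r_0+(a-b)e^{-bt}\bigl(v(0)+k_I'\D\nu(0)/b\bigr).
\]
The convex conjugate $g^*$ satisfies $g^*\ge g^*(0)=0$, and $v\in\partial g^*(\xi)$. Lemma \ref{lem:ZF} with $U=g^*$, $x=\xi$, $\zeta=v$, and $H(t)=(b-a)e^{-bt}$ gives (\ref{eq:iqc}).

If $a>b$, take $w=\Gamma^{-1}v=v-H*v$, where now $H(t)=(a-b)e^{-at}$. Also take $\eta=\xi$ and $\psi=\frac ba\nu(0)+k_I'\D^T\int_0^tw$. From $v=\Gamma w$ and $\frac d{dt}Jw=w-bJw$ we obtain
\begin{equation}
\dot v=\dot w+(a-b)(I-bJ)w,\qquad\nu=\frac ab\,\psi-\frac{a-b}{b}\,k_I'\D^TJw .
\label{eq:recover}
\end{equation}
Substitution in (\ref{eq:lure}) gives (\ref{eq:filtered}) with $r_1=r_0$. Lemma \ref{lem:ZF} with $U=g$, $x=v$, and $\zeta=\xi$ gives (\ref{eq:iqc}).

\emph{Step 3: positivity of $W$.} The operator $W$ is convolution with a finite matrix-valued measure on $[0,\infty)$. Its transfer function is
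\[
\widehat W(s)=\Gamma(s)\bigl[(s+\sigma)I+\D K(s)\D^T\bigr]-sI-\frac ab\,\frac{k_I}{s}\,\Lbig,
\]
where $K(s)$ is diagonal and acts on edge $k$ by $K_k(s)=(k_P+k_I/s)e^{-s\tau_k}$. At $s=\ii\omega\neq0$ the last two terms are skew-Hermitian. Put $\alpha_0=\re[\Gamma(\ii\omega)(\ii\omega+\sigma)]$ and $\gamma_k=\re[\Gamma(\ii\omega)K_k(\ii\omega)]$. By (\ref{eq:multiplier}), $\alpha_0\ge\epsilon\sigma$ and $\gamma_k\ge\epsilon-(\alpha_0-\epsilon\sigma)/\lambda$ for every $k$. So, for each complex vector $u$,
\begin{align*}
\re\bigl[\bar u^T\widehat W(\ii\omega)u\bigr]&=\alpha_0|u|^2+\sum_k\gamma_k|(\D^Tu)_k|^2\\
&\ge\epsilon\bigl(\sigma|u|^2+|\D^Tu|^2\bigr)+(\alpha_0-\epsilon\sigma)\bigl(|u|^2-|\D^Tu|^2/\lambda\bigr).
\end{align*}
The last term is nonnegative. Applying Plancherel's theorem to the restriction of $w$ to $[0,T]$, and using causality, we find
\begin{equation}
\int_0^Tw^TWw\ge\epsilon\int_0^T\bigl(\sigma|w|^2+|\D^Tw|^2\bigr).
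\label{eq:positive}
\end{equation}

\emph{Step 4: the estimate.} Let $E=\frac12|w|^2+\frac a{2b}|\psi|^2$. By (\ref{eq:filtered}), $\dot E=w^T(r_1-Ww-\eta)$. With (\ref{eq:iqc}) and (\ref{eq:positive}) this gives
\[
E(T)+\epsilon\int_0^T\bigl(\sigma|w|^2+|\D^Tw|^2\bigr)+c_0\int_0^Tg(v)\le E(0)+\|r_1\|_{L^1}\max_{[0,T]}\sqrt{2E} .
\]
Since $T$ is arbitrary, $\sup E\le2E(0)+2\|r_1\|_{L^1}^2\le CR(0)^2$. Both integrals are then also at most $CR(0)^2$. If $a\le b$, this is (\ref{eq:key}), because $G=g+\frac\sigma2|\cdot|^2$. If $a>b$, then (\ref{eq:key}) follows from $v=\Gamma w$ and (\ref{eq:recover}), because $\Gamma$ and $J$ are bounded on $L^2$ and on $L^\infty$.
\end{proof}

\begin{remark}
Returning to the smooth, strictly convex setting of \cite{Droge} does not enlarge the margin. The function $\tau^*(m)$ is continuous, so any $\tau>\tau^*(0)$ exceeds $\tau^*(m)$ for some $m>0$. Theorem \ref{th:diverge} then gives an unbounded solution with strictly convex quadratic costs.
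\end{remark}

\begin{remark}
For $k_P=m=0$ we have $\tau^*(0)=0$, and convergence can fail without any delay, even if $F$ is strictly convex. On the path with three agents, take $f_1=f_3=0$ and $f_2(x)=x^2$. Then $z(t)=\cos(k_I't)\,(1,0,-1)^T$ is a trajectory. Thus the dual decomposition result \cite[Theorem 1]{Droge} needs an extra hypothesis, such as the positive definite local Hessians used in its proof.
\end{remark}

\subsection{Convergence rates}
Rates of the following kinds are familiar without delay, e.g. \cite{Kia,Liang} for exponential convergence. They persist on the entire range of admissible delays.

\begin{theorem}
\label{th:rates}
Given Assumptions \ref{as:convex}--\ref{as:graph} and constant delays $\tau_k\le\tb<\tau^*(m)$, every solution of (\ref{eq:PI}) has the following properties.
\begin{enumerate}
\item[(1)] The average $\bar z(t)=\frac1t\int_0^tz$ satisfies $|\D^T\bar z(t)|+|f(\bar z(t))-f^*|=O(1/t)$.
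\item[(2)] Suppose that near $x^*$ each $f_i$ has a Lipschitz gradient and $F(x)\ge f^*+c|x-x^*|^2$ for some $c>0$. Then $(z,\mu)$ converges exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
Work relative to the saddle point to which the solution converges. We have $\D^T\bar z(t)=(\nu(t)-\nu(0))/(k_I't)$. Jensen's inequality and (\ref{eq:key}) give $0\le G(\bar z(t)-z^*)\le CR(0)^2/t$. Part (1) now follows from the definition of $G$.

In part (2), constants may depend on the costs. The minimizer $x^*$ is unique, and $|\nabla G(v)|\le C|v|$ for small $v$. Split $v=v_1+v_2$, with $v_1\in\ker\D^T$ and $v_2$ orthogonal to this kernel, so that $|v_2|\le C|\D^Tv|$. For small $v$, the growth condition and convexity give
\[
C^{-1}|v_1|^2\le G(v_1/2)\le\tfrac12G(v)+\tfrac12G(-v_2)\le\tfrac12G(v)+C|\D^Tv|^2 .
\]
By (\ref{eq:key}), $\int_{t_0}^\infty|v|^2\le CR(t_0)^2$ for all sufficiently large $t_0$. By (\ref{eq:lure}), started at $t_0$, the same bound holds for $\int_{t_0}^\infty|\dot v+k_I'\D\nu|^2$. Now
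\[
|\dot v+k_I'\D\nu|^2=|\dot v|^2+k_I|\D\nu|^2+2k_I'\frac d{dt}(y^T\nu)-2k_I|y|^2 ,
\]
so it also holds for $\int_{t_0}^\infty(|\dot v|^2+|\D\nu|^2)$. Since $\nu\to0$ and $\dot\nu$ lies in the range of $\D^T$, so does $\nu$, and hence $|\nu|\le C|\D\nu|$.

On an interval of length $\tb+1$, the maximum of $|v|^2$ is at most a constant times the integral of $|v|^2+|\dot v|^2$. Together with (\ref{eq:key}) on the first such interval, this gives $\int_{t_0}^\infty R^2\le CR(t_0)^2$. We finish with the argument of Datko \cite{Datko}. By (\ref{eq:key}), $R(t)^2\le CR(s)^2$ for $s\le t$, and integrating over $s\in[t_0,t]$ gives $(t-t_0)R(t)^2\le CR(t_0)^2$. Thus there is a $T$ such that $R(t_0+T)\le R(t_0)/2$ for all large $t_0$.
\end{proof}

\subsection{Connections to PI control}
In \cite{Droge}, the benefit of the proportional term is explained by analogy with the augmented Lagrangian and by simulation. Theorem \ref{th:main} measures one such benefit exactly. Let $m=0$ and $k_P>0$. Then $\sin\phi=\lambda k_P/\omega_c$ and $\tan\phi=k_P\omega_c/k_I$, and (\ref{eq:omega}) gives $\omega_c^2\le\lambda^2k_P^2+\lambda k_I$. Therefore
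\begin{equation}
\frac1{\lambda k_P+k_I/k_P}\le\frac{\lambda k_P}{\omega_c^2}<\tau^*(0)<\min\Bigl\{\frac{k_P}{k_I},\ \frac{\pi}{2\lambda k_P}\Bigr\}.
\label{eq:bounds}
\end{equation}
On the class of convex costs, tolerance to delay is thus due to the proportional term, and it is lost when $k_P$ is either too small or too large. Any prescribed delay can be accommodated by choosing $k_P$ and then $k_I$ small enough. The gradient gain and the curvature of the costs place no restriction on this choice.

The guarantee also scales to large networks. By (\ref{eq:omega}) and (\ref{eq:margin}), the margin is nonincreasing in $\lambda$, and $\lambda$ is at most twice the largest degree. Moreover, once a saddle point exists, the proofs of Theorems \ref{th:diverge} and \ref{th:main} use only that $\lambda$ is the largest eigenvalue of $\D\D^T$. They therefore apply to weighted edges, and to the reduced formulation of \cite[Section 6]{Droge}, in which each variable is kept only on a connected subgraph.

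\subsection{Example}
Table \ref{tbl:margins} evaluates (\ref{eq:margin}) for the two networks of \cite{Droge}, with $k_G=k_I=1$. The local costs used there on the line with three agents have modulus $m=(5-\sqrt{13})/3$. For this class of costs, adding the proportional term nearly triples the margin. In the reduced formulation of the ring, each variable is kept on a path with three agents, which lowers $\lambda$ and raises the margin.

\begin{table}[ht]
\centering
\caption{Exact delay margins of integral and PI distributed optimization, to three decimals}
\label{tbl:margins}
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & $\lambda$ & $m$ & I: $k_P=0$ & PI: $k_P=1$\\
\hline
Line, $N=3$ & 3 & 0 & 0 & 0.401\\
\hline
Line, $N=3$ & 3 & $(5-\sqrt{13})/3$ & 0.157 & 0.452\\
\hline
Ring, $N=20$ & 4 & 0 & 0 & 0.324\\
\hline
Ring, $N=20$, reduced & 3 & 0 & 0 & 0.401\\
\hline
\end{tabular}
\end{table}

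\section{Time-varying delays}
\label{sec:varying}
In this section each $\tau_k$ is a measurable function of time, common to the two ends of edge $k$, with no restriction on how fast it varies. In (\ref{eq:PI}) this means that both agents apply the PI action computed from their trajectories up to time $t-\tau_k(t)$. The frequency-domain argument is no longer available. We instead combine a Popov term with a standard Lyapunov--Krasovskii integral, e.g. \cite{Fridman}, and choose the weights so that at most a fixed fraction of the margin is lost.

\begin{theorem}
\label{th:varying}
Let Assumptions \ref{as:convex}--\ref{as:graph} hold with $m=0$, and let $k_P>0$. If the delays are measurable functions with values in $[0,\tb]$ and
\[
\tb\le\frac{\lambda k_P}{\omega_c^2}=\frac{\sin\phi}{\phi}\,\tau^*(0),
\]
then every solution of (\ref{eq:PI}) converges to a saddle point. In particular, this holds if $\tb\le\frac2\pi\tau^*(0)$.
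\end{theorem}
\begin{proof}
The last sentence follows from $\phi<\pi/2$. Rescale time so that $\omega_c=1$. Then $p=\lambda k_P$ and $q=\lambda k_I$ are positive, $p^2+q^2=1$, and $\tb\le p$. Fix a saddle point and put
\[
\mathbb B=\D/\sqrt\lambda,\qquad e=\mathbb B^Tv,\qquad\zeta=\sqrt\lambda\,k_I'\nu,\qquad u=pe+\zeta,\qquad\vartheta=p(1-q).
\]
Then $|e|\le|v|$ and $|\dot e|\le|\dot v|$, and (\ref{eq:error}) becomes
\begin{equation}
\dot v+\xi+\mathbb Bu=\mathbb B(u-u^\tau),\qquad\dot\zeta=qe,\qquad\xi\in\partial G(v).
\label{eq:varying}
\end{equation}
For $t\ge\tb$ consider the candidate Lyapunov functional
\[
V=\frac12|v|^2+\vartheta G(v)+\frac{|\zeta|^2}{2q}+\vartheta e^T\zeta+\frac p2(\vartheta-\tb)|e|^2+\frac12\int_{t-\tb}^t(s-t+\tb)|\dot u(s)|^2ds .
\]
We have $p(\tb-\vartheta)+\vartheta^2q\le p^2q\,(1+(1-q)^2)\le2q(1-q^2)<\frac45$. Completing the square in $\zeta$ therefore gives
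\begin{equation}
V\ge\frac1{10}|v|^2+\frac1{2q}|\zeta+\vartheta qe|^2 .
\label{eq:Vlower}
\end{equation}

The Cauchy--Schwarz inequality on each edge gives $|u-u^\tau|^2\le\tb\int_{t-\tb}^t|\dot u|^2$, and so
\[
(e+\vartheta\dot e)^T(u-u^\tau)\le\frac{\tb}2|e+\vartheta\dot e|^2+\frac12\int_{t-\tb}^t|\dot u|^2 .
\]
Since $\dot u=p\dot e+qe$ and $\vartheta+pq=p$, we also have
\[
|e+\vartheta\dot e|^2+|\dot u|^2=(1+q^2)|e|^2+(\vartheta^2+p^2)|\dot e|^2+p\,\frac d{dt}|e|^2 .
\]
Multiply the first equation in (\ref{eq:varying}) by $(v+\vartheta\dot v)^T$. Using the last two displays, together with $\xi^Tv\ge G(v)$ and $\xi^T\dot v=\frac d{dt}G(v)$, we obtain
\[
\dot V\le-G(v)-\Bigl[p-\vartheta q-\frac{\tb}2(1+q^2)\Bigr]|e|^2-\Bigl[\vartheta-\frac{\tb}2(\vartheta^2+p^2)\Bigr]|\dot v|^2 .
\]
Both brackets decrease with $\tb$. At $\tb=p$ they equal $\frac12p(1-q)^2$ and $\frac12pq^2(1-q)^2$, so both are positive.

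It remains to bound $V$ in terms of $R$. Let $t_0\ge0$ and $t_1=t_0+\tb+1$. By (\ref{eq:error}), $\frac12\frac d{dt}|v|^2+G(v)\le h^Tv$ and $|h(t)|+|\dot\nu(t)|\le CR(t)$. Gr\"onwall's inequality gives
\[
\max_{[t_0,t_1]}R^2+\int_{t_0}^{t_1}G(v)\le CR(t_0)^2 .
\]
In particular $G(v(s))\le CR(t_0)^2$ for some $s\in[t_0,t_0+1]$. Applying (\ref{eq:smooth}) on $[s,t_1]$ shows that $V(t_1)\le CR(t_0)^2$. Integrating the bound on $\dot V$ from $t_1$ and using (\ref{eq:Vlower}) now proves (\ref{eq:key}), and Lemma \ref{lem:criterion} completes the proof.
\end{proof}

Constant delays are a special case, so the margin for time-varying delays lies between $\frac{\sin\phi}{\phi}\tau^*(0)$ and $\tau^*(0)$. The ratio of these bounds tends to one as $\lambda k_P^2/k_I\to0$. By (\ref{eq:bounds}), the simple rule $\tb\,(\lambda k_P+k_I/k_P)\le1$ is always sufficient.

\section{Conclusion}
\label{sec:conclusion}
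We have extended the convergence theorem for PI distributed optimization to nonsmooth, constrained costs and unequal constant link delays, under a condition which is both necessary and sufficient. For every graph, every choice of gains, and every modulus of strong convexity, the worst case is a quadratic cost with equal delays, so the margin is given by the closed formula (\ref{eq:margin}). Averaged $O(1/t)$ rates hold up to this margin, as does exponential convergence for smooth costs with quadratic growth. For convex costs and time-varying delays, the margin has been located within a factor of $\pi/2$, and its exact value remains open.

\end{document}
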